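# A Class of Solvable Networks for Which Polynomial Codes of Every Fixed Degree Are Insufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each integer $m\ge 2$ that is not a prime power, a network is constructed which has capacity one and is solvable over an alphabet of size $m$, but whose capacity cannot be approached by polynomial codes of any fixed degree. For each $d$, the rates of its zero-error codes of degree at most $d$ are bounded away from one. The bound is uniform over all block lengths, all finite field, ring and module alphabets, and all decoders. No network that is solvable over a prime-power alphabet has this property. The same network's capacity also cannot be approached by codes that are additive up to relabelings. A second family of networks has $N$ messages, is solvable over every alphabet, and has degree-$d$ capacity $N^{-1+o(1)}$ for each fixed $d$.

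## 1 Introduction

A *network* is a finite directed acyclic multigraph with *sources*, which generate messages, and *receivers*, which demand some of them. In a $(k,n)$ *code* over a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, each message is an arbitrary element of $\mathcal A^k$. Each edge carries an element of $\mathcal A^n$, computed by an *edge function* from the inputs of its tail. Composing the edge functions expresses each edge's vector in terms of the messages, and we call the result the edge's *global function*.

A code is a *solution* if all demands can be recovered for all values of the messages, so all coding here is zero-error. A network is *solvable over* $\mathcal A$ if it has a $(1,1)$ solution over $\mathcal A$. Its *capacity* is the supremum of the *rates* $k/n$ of its solutions.

For a map $f$ between Abelian groups, let $\Delta_vf(x)=f(x+v)-f(x)$. The map has *degree at most* $d$ if $\Delta_{v_1}\cdots\Delta_{v_{d+1}}f=0$ for all $v_1,\dots,v_{d+1}$ (see [1]). Let the alphabet be a finite Abelian group $G$, such as a finite field, ring or module. A code has *degree at most* $d$ if all of its global functions do. The decoders are unrestricted. The *degree-$d$ capacity* of a network $\mathcal N$ is
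$$\mathcal C_d(\mathcal N,G)=\sup\{k/n:\ \mathcal N\text{ has a }(k,n)\text{ solution over }G\text{ of degree at most }d\}.$$

- Vector linear codes over $R$-modules have degree at most $1$.
- If the edge functions are polynomials of total degree at most $d$ over a finite ring, and no path has more than $\ell$ edges, then the code has degree at most $d^\ell$.
- Every code over a finite field has some finite degree.

A code over any alphabet is *separable* if each edge function has the form $\sigma(\varphi_1(x_1)\oplus\cdots\oplus\varphi_j(x_j))$. Here the $x_i$ are the node's input vectors, the $\varphi_i$ are arbitrary maps, $\sigma$ is a permutation of $\mathcal A^n$, and $\oplus$ is an Abelian group operation on $\mathcal A^n$. All of these may depend on the edge.

### 1.1 Previous work

Linear codes achieve the capacity of multicast networks [14]. Dougherty, Freiling and Zeger [7] found a solvable network with no vector linear solution over any module, and with linear capacity below one over every finite field. Connelly and Zeger [5] constructed such a network for each composite alphabet size, and asked whether prime sizes are possible. Chan and Grant [4] showed that Abelian group codes are also insufficient.

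The loss from linearity can be large. Lubetzky and Stav [16] obtained a factor $N^{1-o(1)}$ for scalar linear index codes over a prescribed field, where $N$ is the number of messages. Blasiak, Kleinberg and Lubetzky [2] obtained a factor $N^{\epsilon}$, for some $\epsilon>0$, against vector linear codes over all fields. See also Lovett [15].

These results do not say how much non-linearity is needed. The solution in [7] uses an alphabet of size $4$, so it is polynomial over $\mathrm{GF}(2)$. The solutions in [5] are separable. Riis and Gadouleau [18] observed that fixed polynomial encoders and decoders which work over arbitrarily large fields can be replaced by linear ones. That does not constrain codes over a small field with fixed degree and growing block length. We know of no earlier result excluding the possibility that quadratic codes achieve the capacity of every network.

Our proofs use several known ideas.

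- Khodabandeh and Shinkar [12] proved that a bounded-degree polynomial over $\mathrm{GF}(2)$ cannot equal $1$ with probability close to $1/3$. Zhong [20] applied this on affine cubes to obtain sampling lower bounds. Lemma 1.3 is a version for zero sets that is uniform over Abelian $p$-groups.
- The proof of Lemma 1.3 uses a theorem of Kaufman and Lovett [11], regularization as in [9], and anti-concentration arguments from [6, 10, 17].
- Subnetworks that test functional dependence appear in [4, 13]. Li [13] used switches controlled by a message, in a model with some fixed-size edges.
- Conditionally independent copies are used as in Zhang and Yeung [19].

### 1.2 Our contributions

The main result is Theorem 4.1. For each $m$ that is not a prime power, one network $\mathcal N_2(m)$ is solvable over an alphabet of size $m$ and satisfies $\sup_G\mathcal C_d(\mathcal N_2(m),G)<1$ for every $d$. Thus the insufficiency of linear coding extends to every fixed degree at once. Separable codes are also insufficient for this network. Corollary 4.2 shows that the condition on $m$ is necessary.

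If the network may depend on $d$, then the loss can be nearly as large as possible, even for networks solvable over every alphabet (Theorem 5.2). The case $d=1$, which is close to [15, 16], answers the question of [5] about prime alphabet sizes.

| Network | Main properties | Location |
|---|---|---|
| $\mathcal N_0(r)$, $r$ prime | Two messages select a cyclic rearrangement of other messages. Near capacity, bounded degree in characteristic $p\ne r$ freezes the selection. | Theorem 2.8 |
| $\mathcal N_1(m,r)$, $r\mid m$ | Solvable over size $m$. Frozen selections cannot approach capacity. | Theorems 3.1, 3.2 |
| $\mathcal N_2(m)$, $m$ not a prime power | Solvable over size $m$. Every fixed degree is insufficient. | Theorem 4.1 |
| $\mathcal N_3(N)$ | Solvable over all alphabets. Degree-$d$ capacity $N^{-1+o(1)}$ for fixed $d$. | Theorem 5.2 |

*Table 1: The networks in this paper. Their labels are unrelated to those in [5].*

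The idea behind $\mathcal N_2(m)$ is as follows. In any code close to capacity, certain entropies behave like probabilities of events in a random coloring with $r$ colors. The demands force some colors to vary, and a color that varies must be nearly uniform. A bounded-degree code in characteristic $p\neq r$ cannot produce a probability close to $1/r$. Using two primes $r$ excludes every characteristic.

Theorems are proved in the body of the paper and lemmas in the Appendix. Section 6 lists open questions.

### 1.3 Preliminaries

We describe networks by links. A *link* with a given list of *inputs* (messages and earlier links) is an edge between two new nodes. Its tail has one incoming edge from each input, that is, from the message's source or from the earlier link's head. Receivers are attached to their inputs in the same way, and each message has its own source. A *bundle* is a set of links with the same inputs.

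In any solution, a link is a function of its inputs, and a receiver's demands are functions of its inputs. In the solutions we construct, sources and heads of links simply forward their symbols.

For $a\in\{0,1\}^K$ and $I\subseteq\{1,\dots,K\}$, let $a^I=\prod_{i\in I}a_i$. A *polynomial of degree at most $d$* on $\{0,1\}^K$ is a map $a\mapsto\sum_{|I|\le d}a^Ic_I$ with coefficients $c_I$ in an Abelian group.

**Lemma 1.1.**

(a) If $f$ has degree at most $d$, then $a\mapsto f(x+\sum_i a_iv_i)$ is a polynomial of degree at most $d$, for all $x,v_1,\dots,v_K$.

(b) If a network has a $(k,n)$ solution of degree at most $d$ over $G$, and the prime $p$ divides $|G|$, then it has one over the Sylow $p$-subgroup of $G$.

**Definition 1.2.** A *$(p,d)$-variety* is the zero set of a polynomial of degree at most $d$ on $\{0,1\}^K$ with coefficients in a finite Abelian $p$-group.

**Lemma 1.3.** Let $r$ be prime and $d\ge1$. There exist $\delta>0$ and, for each sufficiently large $K$, a finite set $\Lambda_K$ of probability distributions on $\{0,1\}^K$, containing the uniform one, such that:

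(a) $\sum_{\lambda\in\Lambda_K}\|\lambda\|_2^2\to0$ as $K\to\infty$;

(b) for every prime $p\ne r$ and every $(p,d)$-variety $Z\subseteq\{0,1\}^K$, some $\lambda\in\Lambda_K$ satisfies $|\lambda(Z)-(1-1/r)|\ge\delta$.

We will also use the Shannon inequality
$$H(Z\mid W)\le H(Z\mid U,W)+H(Z\mid V,W)+I(U;V\mid W).\tag{1}$$

## 2 The network $\mathcal N_0(r)$

Let $r$ be prime. The network $\mathcal N_0(r)$ has two *selector* messages $\theta=(s,s')$ and $r^2$ *data* messages $y=(y_\tau:\tau\in\mathbf Z_r^2)$. It has the following links.

| Link or bundle | Number of links | Inputs |
|---|---|---|
| $t$ | $1$ | $s,s'$ |
| $A_j$, $j\in\mathbf Z_r$ | $r$ for each $j$ | $s,y$ |
| $B_j$, $j\in\mathbf Z_r$ | $r$ for each $j$ | $s',y$ |
| $C_j$, $j\in\mathbf Z_r$ | $r$ for each $j$ | $t,y$ |
| $Y_\alpha$, $\alpha\in\mathbf Z_r^2$ | $1$ for each $\alpha$ | $\theta,y$ |
| $u$ | $r^2$ | $\theta,y$ |
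| $e$ | $1$ | $y$ |

One receiver has inputs $t,s$ and demands $s'$. Another has inputs $t,s'$ and demands $s$.

Each of the six lists
$$A=(A_j)_j,\quad B=(B_j)_j,\quad C=(C_j)_j,\quad Y=(Y_\alpha)_\alpha,\quad u,\quad (e,\ Y_\alpha:\alpha\ne0)$$
consists of $r^2$ links and is called a *basis*. For each basis $\mathcal B$, a receiver has inputs $\theta,\mathcal B$ and demands $y$.

Let $V$ be a link in a basis $\mathcal B$ (choose one if there are two), and let $U$ be a list of messages and links. The *test* $(V,U)$ consists of:

- a new message $z$, and a new link $g$ with inputs $z,V$;
- a receiver with inputs $g,U$ that demands $z$;
- a receiver with inputs $g,z,\theta,\mathcal B\setminus\{V\}$ that demands $y$.

The network contains the following tests.

- **(T1)** $V=Y_\alpha$, with each of $U=(\theta,A_{\alpha_1})$, $U=(\theta,B_{\alpha_2})$ and $U=(\theta,C_{\alpha_1+\alpha_2})$, for every $\alpha$.
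- **(T2)** For every $j\neq0$: each link $V$ of $A_j$ with $U=(s,u)$, each link $V$ of $B_j$ with $U=(s',u)$, and each link $V$ of $C_j$ with $U=(t,u)$.
- **(T3)** $V=e$ with $U=u$.

### 2.1 Solvability conditions of $\mathcal N_0(r)$

Suppose $r\mid m$, and let a bar denote reduction modulo $r$. Define a code over $\mathbf Z_m$ by
$$\begin{gathered}
t=s+s',\qquad Y_\alpha=y_{\bar\theta+\alpha},\qquad u_\tau=y_\tau+[\tau=\bar\theta],\qquad e=\sum_\tau y_\tau,\qquad g=z+V,\\
A_j=(y_{(\bar s+j,\,i)})_{i\in\mathbf Z_r},\qquad B_j=(y_{(i,\,\bar s'+j)})_{i\in\mathbf Z_r},\qquad C_j=(y_{(i,\,\bar t+j-i)})_{i\in\mathbf Z_r},
\end{gathered}\tag{2}$$
where $[\tau=\bar\theta]$ is $1$ if $\tau=\bar\theta$ and $0$ otherwise. Thus $A$, $B$ and $C$ carry the rows, columns and diagonals of the data, in an order chosen by the selectors.

**Lemma 2.1.** The code (2) is a solution of $\mathcal N_0(r)$, and in it $\bar s$ is a function of $(u,y)$.

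### 2.2 Near-capacity solutions of $\mathcal N_0(r)$

Since $s$ is recovered from $(t,s')$, every $(k,n)$ solution has $n/k=1+\epsilon$ with $\epsilon\ge0$. For the rest of Section 2, fix a sequence of solutions with $\epsilon\to0$. Their alphabets may vary. The symbol $o(1)$ refers to this sequence. When an estimate involves a fixed number of values of the selectors, it is uniform in those values.

Entropies are divided by $k\log|\mathcal A|$. So a uniform message has entropy $1$, and a link has entropy at most $1+\epsilon$. The data $y$ is always uniform and independent of the selectors.

For fixed values of the selectors, $A_j(s)$, $B_j(s')$, $C_j(t)$ and $Y_\alpha(\theta)$ are functions of $y$. We write $h$ for the entropy of such functions, and $H$ for entropy when the selectors are random too. We write $X\lesssim X'$ if $h(X\mid X')=o(1)$, and $X\approx X'$ if this holds in both directions. Variables are *nearly independent* if the sum of their entropies exceeds their joint entropy by $o(1)$. Near independence given $X$ is defined with conditional entropies.

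**Lemma 2.2.**

(a) For any distribution of $\theta$, each test $(V,U)$ satisfies $H(V\mid U)\le(r^2+1)\epsilon$.

(b) For every value of $\theta$, the links of each basis are nearly independent, and with $t=t(\theta)$,
$$A_j(s)\approx(Y_\alpha:\alpha_1=j),\quad B_j(s')\approx(Y_\alpha:\alpha_2=j),\quad C_j(t)\approx(Y_\alpha:\alpha_1+\alpha_2=j).\tag{3}$$

A sequence $\nu$ of distributions on $\mathcal A^k$, one for each solution, is *dense* if $H(\nu)=1-o(1)$. A pair $(\nu,\nu')$ of dense sequences is *frozen* if, for all $j$,
$$\mathbb E\,h\big(A_j(\tilde s)\mid A_j(s)\big)=o(1)\qquad\text{and}\qquad \mathbb E\,h\big(B_j(\tilde s')\mid B_j(s')\big)=o(1),$$
where $s,\tilde s\sim\nu$ and $s',\tilde s'\sim\nu'$ are independent. In a frozen pair, the selectors may affect how the data is labeled, but hardly affect which data is carried.

**Lemma 2.3.** If $(\nu,\nu')$ is frozen and $\theta\sim\nu\times\nu'$, then $I(s;u,y)=o(1)$.

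Let $t_0$ be a most frequent value of $t(s,s')$. The pairs with $t(s,s')=t_0$ form a perfect matching between two sets $D,D'\subseteq\mathcal A^k$ of size at least $|\mathcal A|^{2k-n}$. In particular, the uniform distributions on $D$ and $D'$ are dense.

Consider a list $P^1,\dots,P^L$ of fixed length, in which each member is $A(s)$ for some $s\in D$ or $B(s')$ for some $s'\in D'$. For $\chi\in\mathbf Z_r^L$, let
$$X_\chi=(P^l_j:\ 1\le l\le L,\ j\ne\chi_l).$$
The *coloring* of the list is a random $\chi$ whose distribution $\mu$ is proportional to $h(y\mid X_\chi)$. We write $\chi(s)$ for the entry belonging to $A(s)$, and $\chi'(s')$ for the entry belonging to $B(s')$. When the list is random, we first draw the list and then draw its coloring.

**Lemma 2.4.**

(a) We have $\sum_\chi h(y\mid X_\chi)=r^2+o(1)$, and for every set $J$ of pairs $(l,j)$,
$$\mu\{\chi:\chi_l\ne j\text{ for all }(l,j)\in J\}=r^{-2}\,h\big(y\mid P^l_j:(l,j)\in J\big)+o(1).\tag{4}$$
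Hence, up to $o(1)$, the joint distribution of some entries of $\chi$ does not depend on the other members of the list.

(b) If the list contains $A(s),B(s'),A(\tilde s),B(\tilde s')$ and $t(s,s')=t(\tilde s,\tilde s')$, then $\chi(s)+\chi'(s')=\chi(\tilde s)+\chi'(\tilde s')$ with probability $1-o(1)$.

The next lemma gives distributions for which nearly independent selector values behave like independent ones.

**Lemma 2.5.** After passing to a subsequence, there exist a dense $\nu$ supported on $D$ and a constant $\kappa\in[0,1]$ with the following property. Whenever $s$ and $\tilde s$ each have distribution $\nu$ and $I(s;\tilde s)=o(1)$,
$$\Pr[\chi(s)=\chi(\tilde s)]=\kappa+o(1).$$
The same holds for $\chi'$, with a dense $\nu'$ supported on $D'$ and a constant $\kappa'$.

### 2.3 Polynomial solutions of $\mathcal N_0(r)$

Now let the alphabets be Abelian groups $G$. A *cube* is a family $s_a=s_0+\sum_i a_iv_i$ in $G^k$, indexed by $a\in\{0,1\}^K$.

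**Lemma 2.6.** Let $\nu,\nu'$ be dense, and fix $K$. There are random pairs $(s_a,s'_a)$, for $a\in\{0,1\}^K$, each with distribution $\nu\times\nu'$, such that:

- $(s_a)$ is a cube;
- $t(s_a,s'_a)$ does not depend on $a$;
- $I(s_a;s_b)=o(1)$ and $I(s'_a;s'_b)=o(1)$ for $a\ne b$.

**Lemma 2.7.** Suppose $G$ is a $p$-group and the solution has degree at most $d$. If a list contains $A(s_a)$ for all points of a cube in $D$, and $\mu(\chi)>0$, then $\{a:\chi(s_a)\ne0\}$ is a $(p,d)$-variety.

**Theorem 2.8.** Fix $d$. Suppose each solution in the sequence has degree at most $d$, and its alphabet is an Abelian $p$-group for some prime $p\ne r$, which may vary along the sequence. Then the pair $(\nu,\nu')$ of Lemma 2.5 is frozen.

*Proof.* Take $\delta$ and $\Lambda_K$ from Lemma 1.3, let $\eta=\delta/(2r)$, and fix a large $K$. Draw two independent families $(s_a,s'_a)$ and $(\tilde s_a,\tilde s'_a)$ as in Lemma 2.6. Let $\chi$ be the coloring of the list of all their tuples $A(\cdot)$ and $B(\cdot)$.

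For $\lambda\in\Lambda_K$, define $\pi_\lambda\in\mathbf R^r$ by $\pi_\lambda(j)=\lambda\{a:\chi(s_a)=j\}$. Define $\pi$, $\pi'$, $\tilde\pi$ and $\tilde\pi'$ in the same way from $\chi(s_a)$, $\chi'(s'_a)$, $\chi(\tilde s_a)$ and $\chi'(\tilde s'_a)$, using the uniform distribution on $a$.

Lemma 2.5 applies to any two differently indexed variables among the $s_a$ and $\tilde s_a$. Expanding the square gives
$$\mathbb E\|\pi_\lambda-\tilde\pi\|_2^2=(1-\kappa)\big(\|\lambda\|_2^2+2^{-K}\big)+o(1)\le2\|\lambda\|_2^2+o(1).$$
Likewise $\mathbb E\|\pi'-\tilde\pi'\|_2^2\le2\cdot2^{-K}+o(1)$. By Markov's inequality and Lemma 2.4(b), both of the following hold outside an event of probability at most $4\eta^{-2}\sum_\lambda\|\lambda\|_2^2+o(1)$.

1. $\|\pi'-\tilde\pi'\|_2\le\eta$, and $\|\pi_\lambda-\tilde\pi\|_2\le\eta$ for all $\lambda\in\Lambda_K$.
2. The sums $\gamma=\chi(s_a)+\chi'(s'_a)$ and $\tilde\gamma=\chi(\tilde s_a)+\chi'(\tilde s'_a)$ do not depend on $a$.

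We claim that then $\gamma=\tilde\gamma$. By the second property,
$$\pi(j)=\pi'(\gamma-j)\qquad\text{and}\qquad\tilde\pi(j+\tilde\gamma-\gamma)=\tilde\pi'(\gamma-j).$$
The first property therefore gives $|\tilde\pi(j+\tilde\gamma-\gamma)-\tilde\pi(j)|\le2\eta$ for all $j$.

Suppose $\gamma\ne\tilde\gamma$. Since $r$ is prime, $\tilde\gamma-\gamma$ generates $\mathbf Z_r$, so $|\tilde\pi(0)-1/r|\le2(r-1)\eta$. Hence $|\pi_\lambda(0)-1/r|<\delta$ for all $\lambda\in\Lambda_K$. But $\pi_\lambda(0)=1-\lambda(Z)$, where $Z=\{a:\chi(s_a)\ne0\}$ is a $(p,d)$-variety by Lemma 2.7. This contradicts Lemma 1.3(b) and proves the claim.

The pairs $(s_0,s'_0)$ and $(\tilde s_0,\tilde s'_0)$ are independent with distribution $\nu\times\nu'$. By Lemma 2.4(a), the probability that their color sums differ does not depend on $K$, up to $o(1)$. Letting $K\to\infty$ and using Lemma 1.3(a), we obtain
$$\Pr[\chi(s)+\chi'(s')\ne\chi(s^*)+\chi'(s'^*)]=o(1)\tag{5}$$
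for independent pairs $(s,s')$ and $(s^*,s'^*)$ with distribution $\nu\times\nu'$.

Let $\tilde s\sim\nu$ be independent of these pairs. Applying (5) to both $(s,s')$ and $(\tilde s,s')$ shows that $\Pr[\chi(s)\ne\chi(\tilde s)]=o(1)$. Finally, by (4),
$$\begin{aligned}h\big(A_j(\tilde s)\mid A_j(s)\big)&=h\big(y\mid A_j(s)\big)-h\big(y\mid A_j(s),A_j(\tilde s)\big)\\&=r^2\mu\{\chi(s)\ne j,\ \chi(\tilde s)=j\}+o(1),\end{aligned}$$
which has expectation $o(1)$. The same argument, starting from (5), applies to $B$. ∎

## 3 The network $\mathcal N_1(m,r)$

Let $r$ be a prime divisor of $m$, and let $b$ be the least integer with $r^b\ge m$. The network $\mathcal N_1(m,r)$ consists of:

- $b$ disjoint copies of $\mathcal N_0(r)$, distinguished by superscripts;
- a bundle $w$ of $b-1$ links with inputs $s^{(1)},\dots,s^{(b)}$;
- a receiver whose inputs are $w$ and all $u^{(l)},y^{(l)}$, and which demands $s^{(1)},\dots,s^{(b)}$.

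### 3.1 Solvability conditions of $\mathcal N_1(m,r)$

**Theorem 3.1.** The network $\mathcal N_1(m,r)$ is solvable over an alphabet of size $m$ and has capacity $1$.

*Proof.* Use the code (2) in each copy. By Lemma 2.1, the last receiver learns each $s^{(l)}$ modulo $r$. The tuple $(\lfloor s^{(l)}/r\rfloor)_l$ takes $(m/r)^b\le m^{b-1}$ values, so it can be sent on $w$. The capacity is at most $1$ because every solution of $\mathcal N_0(r)$ has $k\le n$. ∎

### 3.2 Polynomial and separable capacity of $\mathcal N_1(m,r)$

**Theorem 3.2.** For each of the following classes, the rates of the solutions of $\mathcal N_1(m,r)$ in that class are bounded away from $1$:

(a) solutions of degree at most a fixed $d$ over Abelian $p$-groups, with $p$ ranging over all primes other than $r$;

(b) separable solutions over all alphabets.

*Proof.* Suppose a sequence of solutions in the class has $n/k\to1$. We first find a frozen pair for each copy of $\mathcal N_0(r)$.

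In case (a), apply Theorem 2.8 to the copies in turn, passing to a subsequence each time. In case (b), each link of $A_j$ has the form $\sigma(\varphi(s)\oplus\psi(y))$. For fixed $s$, it is an injective function of $\psi(y)$, so $h(A_j(\tilde s)\mid A_j(s))=0$. The same holds for $B_j$, so the uniform distributions form a frozen pair.

Draw the selectors of the copies independently from their frozen pairs. The last receiver recovers every $s^{(l)}$, so Lemma 2.3 gives
$$b-o(1)=H(s^{(1)},\dots,s^{(b)})\le H(w)+\sum_{l=1}^bI(s^{(l)};u^{(l)},y^{(l)})\le b-1+o(1),$$
a contradiction. ∎

## 4 The network $\mathcal N_2(m)$

Suppose $m\ge2$ is not a prime power, and let $r_1,r_2$ be its two smallest prime divisors. Define $\mathcal N_2(m)$ to be the disjoint union of $\mathcal N_1(m,r_1)$ and $\mathcal N_1(m,r_2)$. For example, $\mathcal N_2(6)$ contains three copies of $\mathcal N_0(2)$ and two copies of $\mathcal N_0(3)$.

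**Theorem 4.1.** Let $m\ge2$ not be a prime power.

1. The network $\mathcal N_2(m)$ is solvable over an alphabet of size $m$ and has capacity $1$.
2. For each $d\ge1$ there exists $\delta_{m,d}>0$ such that $\mathcal C_d(\mathcal N_2(m),G)\le1-\delta_{m,d}$ for every finite Abelian group alphabet $G$.
3. The rates of the separable solutions of $\mathcal N_2(m)$, over all alphabets, are bounded away from $1$.

*Proof.* Parts 1 and 3 follow from Theorems 3.1 and 3.2(b). For part 2, take a solution of degree at most $d$ over $G$, and a prime $p$ dividing $|G|$. By Lemma 1.1(b), there is a solution of the same rate and of degree at most $d$ over a $p$-group. At least one $r_i$ differs from $p$, and Theorem 3.2(a) applies to $\mathcal N_1(m,r_i)$. The larger of the two resulting rate bounds is less than $1$ and depends only on $m$ and $d$. ∎

**Corollary 4.2.**

(a) Let $m\ge2$. There exists a network $\mathcal N$ that is solvable over an alphabet of size $m$, and has $\mathcal C_d(\mathcal N,G)<1$ for all $d$ and $G$, if and only if $m$ is not a prime power.

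(b) If $m$ is not a prime power and $\mathbb F$ is a finite field, then $\mathcal C_d(\mathcal N_2(m),\mathbb F)<\mathcal C_{d+1}(\mathcal N_2(m),\mathbb F)$ for infinitely many $d$.

*Proof.* If $m$ is a prime power, a solution over an alphabet of size $m$ is a solution over $\mathrm{GF}(m)$, and it has some finite degree. Together with Theorem 4.1, this proves (a).

Capacity does not depend on the alphabet [3], and every code over $\mathbb F$ has finite degree. So the non-decreasing sequence $\mathcal C_d(\mathcal N_2(m),\mathbb F)$ tends to $1$. By Theorem 4.1 it never reaches $1$, which proves (b). ∎

## 5 The network $\mathcal N_3(N)$

We use the set systems of Frankl and Wilson [8], which were brought into index coding in [16]. Let $q$ be a prime with $q^{q^2-1}\ge N$. Choose distinct subsets $S_1,\dots,S_N$ of $\{1,\dots,q^3\}$, each of size $q^2-1$. This is possible since $\binom{q^3}{q^2-1}\ge q^{q^2-1}$. Let
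$$J_i=\{j\ne i:|S_i\cap S_j|\equiv-1 \pmod q\},\qquad \rho=(q^3+1)^{q-1},\qquad R=\rho\lceil\log_2(2q)\rceil.$$
The block $\mathcal B(N,q)$ has messages $x_1,\dots,x_N$ and a bundle $w$ of $R$ links whose inputs are all the messages. Its $i$th receiver has inputs $w$ and $(x_j:j\in J_i)$, and demands $x_i$.

**Lemma 5.1.** The block $\mathcal B(N,q)$ is solvable over every alphabet. Each of its $(k,n)$ solutions of degree at most $d$ over an Abelian $p$-group with $p\ne q$ satisfies $k/n\le R\rho^d/N$.

For $N\ge3$, let $q_1<q_2$ be the two smallest primes with $q^{q^2-1}\ge N$. The network $\mathcal N_3(N)$ consists of $\mathcal B(N,q_1)$ and $\mathcal B(N,q_2)$, sharing the same $N$ sources.

**Theorem 5.2.** The network $\mathcal N_3(N)$ is solvable over every alphabet. There is an absolute constant $c$ such that, for all $d\ge1$ and all finite Abelian group alphabets $G$,
$$\frac1N\le\mathcal C_d(\mathcal N_3(N),G)\le\frac1N\exp\!\Big(c\,d\sqrt{\log N\log\log N}\Big).$$

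*Proof.* Solvability follows from Lemma 5.1. For the lower bound, use the $(1,N)$ routing code in which each edge carries all upstream messages.

For the upper bound, pass to a $p$-group by Lemma 1.1(b), and apply Lemma 5.1 to a block with $q_i\ne p$. By Bertrand's postulate, $q_i=O(\sqrt{\log N/\log\log N})$. Hence $\log(R\rho^d)=O(d\,q_i\log q_i)$ has the stated order. ∎

The routing bound $1/N$ holds for every solvable network with $N$ messages. So for fixed $d$, the exponent in $N^{-1+o(1)}$ is the best possible.

## 6 Open Questions

1. Our proof gives no useful estimate of $\delta_{m,d}$. How quickly does the degree-$d$ capacity of $\mathcal N_2(6)$ tend to $1$?
2. The network of [5] for alphabet size $6$ is much smaller than $\mathcal N_2(6)$. Is every fixed degree insufficient for it too? Our method does not decide this.
3. Does Theorem 4.1 remain true if a vanishing probability of decoding error is allowed?

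## Appendix: Proofs of Lemmas

### A.1 Proofs of Lemmas in Section 1

**Proof of Lemma 1.1.** (a) Expand $f(x+\sum_ia_iv_i)=\prod_i(1+a_i\Delta_{v_i})f(x)$.

(b) Let $f$ have degree at most $d$ and map a $p$-group to a group of order prime to $p$. If $v$ has order $q$, then $(1+\Delta_v)^q=1$. So $q\Delta_v=\Delta_v^2P(\Delta_v)$ for an integer polynomial $P$. Therefore $q^d\Delta_vf=P(\Delta_v)^d\Delta_v^{d+1}f=0$, and $f$ is constant.

Write $G=G_p\oplus G'$ and restrict the messages to $G_p^k$. The $G'$-component of every global function is then constant. Dropping these constants loses no information and leaves a solution over $G_p$ of degree at most $d$. ∎

**Proof of Lemma 1.3.** Choose a positive integer $Q$, and then $T$, so that
$$\frac d{2Q+1}+\big(1-(2Q^2)^{-d}\big)^T<4^{-2^d}.\tag{6}$$
Let $N=((2Q)!)^d$ and $\ell=d^2T$. A *face* is a subset of $\{0,1\}^K$ obtained by fixing at most $\ell$ coordinates. Let $\Lambda_K$ consist of all distributions on faces in which the free coordinates are independent and equal $1$ with probability $1-1/p'$, for one prime $p'\le2Q$. The choice $p'=2$ gives the uniform distributions on faces.

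We have $|\Lambda_K|\le2Q(2K+1)^\ell$ and $\|\lambda\|_2^2\le(1-\frac1{2Q})^{K-\ell}$, which proves (a). We prove (b) in three steps.

*Step 1: anti-concentration.* Let $f$ be a polynomial of degree at most $d'$, where $1\le d'\le d$, with coefficients in a finite Abelian group. Suppose there are disjoint sets $I_1,\dots,I_T$ of size $d'$ with $Nc_{I_i}\ne0$. We claim that $\Pr[f(a)=0]<1/4$ for uniform $a$.

Suppose not. Fix the variables outside $\bigcup_iI_i$ so that the probability remains at least $1/4$. This does not change the coefficients $c_{I_i}$. Split the remaining variables into $d'$ blocks, each containing one element of every $I_i$, and sample each block twice. By $d'$ applications of the Cauchy–Schwarz inequality, $f$ vanishes at all $2^{d'}$ resulting points with probability at least $4^{-2^d}$.

The alternating sum of these values is $F(\xi^{(1)},\dots,\xi^{(d')})$, where $\xi^{(j)}$ is the difference of the two samples of block $j$. The map $F$ is linear in each block, and its diagonal coefficients are the $c_{I_i}$. Thus $\Pr[F=0]\ge4^{-2^d}$.

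Each entry $\xi$ of a block is a difference of two independent fair bits. Define $\hat\xi$ as follows. With probability $1/(2Q^2)$ it is *active* and uniform on $\{-Q,\dots,Q\}$, and otherwise it is $0$. Since $1-\cos jx\le j^2(1-\cos x)$, every real $x$ satisfies
$$0\le\mathbb E\cos(\xi x)=\tfrac12(1+\cos x)\le\mathbb E\cos(\hat\xi x).$$
For fixed group elements $g_i$, the probability that $\sum_i\xi_ig_i=0$ is the average, over the characters of the group, of products of such expectations. So replacing the entries of one block by independent copies of $\hat\xi$ cannot decrease $\Pr[F=0]$. Do this for every block.

Except with probability at most $(1-(2Q^2)^{-d})^T$, some $I_i$ has all its variables active. Condition on which variables are active, choose such an $I_i$, and condition on the values of all other variables. Then $F$ is a multi-affine function of $d'$ independent uniform variables on $\{-Q,\dots,Q\}$, with top coefficient $c_{I_i}$.

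A multi-affine function of $j$ such variables, whose top coefficient is not annihilated by $((2Q)!)^j$, vanishes with probability at most $j/(2Q+1)$. This is clear for $j=0$. For $j\geq1$, write the function as $\xi_jF_1+F_0$. By induction, $(2Q)!\,F_1$ vanishes with probability at most $(j-1)/(2Q+1)$. When it does not vanish, $F_1$ has order greater than $2Q$, so at most one value of $\xi_j$ gives zero.

Hence $\Pr[F=0]$ is at most the left side of (6). This contradiction proves the claim.

*Step 2: reduction to a small prime field.* Let $Z$ be the zero set of $f$, with coefficients in a $p$-group, where $p\neq r$. We will take $\delta\le\min(1/4,1/r)$. Since $1-1/r\ge1/2$, we may assume that $Z$ has density at least $1/4$ in every face.

By Step 1, a maximal disjoint family of $d$-sets $I$ with $Nc_I\ne0$ has fewer than $T$ members. Fix all their variables. On the resulting face, $Nf$ has degree at most $d-1$ and vanishes on $Z$. Repeat this with $Nf$ in place of $f$, and so on. After $d$ rounds, at most $\ell$ variables are fixed and $N^df$ is constant on the face. The face meets $Z$, so this constant is zero.

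If $p\nmid N$, then $Z$ contains the face, and (b) holds. Otherwise $p\le2Q$, and the coefficients of the restricted $f$ lie in a product of cyclic groups of orders $p^i\le N^d$. Lift each coordinate of $f$ to a polynomial $\hat f$ with non-negative integer coefficients. By Lucas's theorem, $p^i\mid\hat f(a)$ if and only if $\binom{\hat f(a)}{p^j}\equiv0\pmod p$ for all $0\le j<i$.

Each of these binomial coefficients is an integer-valued polynomial on the face, of degree at most $dN^d$. Its multilinear form therefore has integer coefficients. So, within the face, $Z$ is the common zero set of polynomials $f_1,\dots,f_M$ over $\mathrm{GF}(p)$ of degree at most $dN^d$.

Let $\lambda\in\Lambda_K$ be the distribution on this face with $p'=p$. It is obtained by setting $a_i=x_i^{p-1}$ with the $x_i$ uniform in $\mathrm{GF}(p)$. With further uniform variables $z_l\in\mathrm{GF}(p)$, put $\Phi(x,z)=\sum_lz_lf_l(a)$. The degree of $\Phi$ is bounded in terms of $d$. Given $x$, the value of $\Phi$ is zero if $a\in Z$ and uniform otherwise. Thus
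$$\lambda(Z)=\Pr[\Phi=0]-\Pr[\Phi=1].\tag{7}$$

*Step 3: regularization.* The *bias* of a polynomial $\Psi$ over $\mathrm{GF}(p)$ is $|\mathbb E\exp(2\pi\sqrt{-1}\,\Psi/p)|$. Kaufman and Lovett [11, Theorem 2] proved the following: a polynomial over $\mathrm{GF}(p)$ of degree at most $j$ and bias at least $\beta>0$ is a function of polynomials of degree at most $j-1$, whose number is bounded in terms of $p,j,\beta$ alone.

Start with the family $\{\Phi\}$, and always discard constants. Suppose the current family has $c$ members and some non-trivial linear combination of them has bias at least $1/(2rp^{2c})$. Take a member of highest degree $j$ occurring in that combination. Replace it by the polynomials of degree at most $j-1$ that determine the combination. Then $\Phi$ is still a function of the family.

Each step decreases lexicographically the vector that counts the members of each degree, starting from the highest degree. Each step also adds a number of members bounded in terms of $c$, $p$, $r$ and $d$. So the process stops with $c$ bounded in terms of $p$, $r$ and $d$.

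By Fourier inversion, the final family takes each value in $\mathrm{GF}(p)^c$ with probability within $1/(2rp^{2c})$ of $p^{-c}$. By (7), $\lambda(Z)$ is within $1/(2rp^c)$ of an integer multiple of $p^{-c}$. Since $p\ne r$, the number $1-1/r$ is at distance at least $1/(rp^c)$ from every such multiple. So $|\lambda(Z)-(1-1/r)|\ge1/(2rp^c)$. As $p\le2Q$, this lower bound depends only on $r$ and $d$. ∎

### A.2 Proofs of Lemmas in Section 2

**Proof of Lemma 2.1.** Any two of $s,s',t$ determine the third. Each basis determines $y$ given $\theta$. For the last basis, this uses $Y_0=e-\sum_{\alpha\ne0}Y_\alpha$.

A test is satisfied whenever $V$ is a function of $U$, since its receivers can compute $z=g-V$ and $V=g-z$. In (T1), $Y_\alpha$ is an entry of the stated bundle, in a position determined by $\theta$. In (T2), the bundles with $j\ne0$ avoid the index $\bar\theta$, so their entries are entries of $u$, in positions determined by $s$, $s'$ or $t$. In (T3), $e=\sum_\tau u_\tau-1$.

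Finally, $u-y$ is non-zero exactly at $\bar\theta$. ∎

**Proof of Lemma 2.2.** (a) Let $z$ be uniform and independent of $(\theta,y)$. The first receiver of the test gives
$$H(g\mid z,U)=H(g\mid U)-H(z\mid U)\le\epsilon.$$
The second gives
$$H(g\mid z)\ge H(y\mid z,\theta,\mathcal B\setminus\{V\})\ge r^2-(r^2-1)(1+\epsilon).$$
Since $g$ is a function of $(z,V)$, we get $H(V\mid g,z)=H(V\mid z)-H(g\mid z)\le r^2\epsilon$. Therefore
$$H(V\mid U)=H(V\mid z,U)\le H(g\mid z,U)+H(V\mid g,z)\le(r^2+1)\epsilon.$$

(b) For fixed $\theta$, a basis has joint entropy $r^2$, and each of its $r^2$ links has entropy at most $1+\epsilon$. So its links are nearly independent, and any $r$ of them have joint entropy $r+o(1)$. Apply (a) to the tests (T1), with $\theta$ constant. This gives $(Y_\alpha:\alpha_1=j)\lesssim A_j(s)$. Both sides have entropy $r+o(1)$, so the reverse relation holds too. The same argument applies to $B_j$ and $C_j$. ∎

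**Proof of Lemma 2.3.** Let $\tilde\theta$ be an independent copy of $\theta$, and write $\tilde Y_\alpha=Y_\alpha(\tilde\theta)$. By (3) and the definition of a frozen pair, $h(\tilde Y_\alpha\mid A_{\alpha_1}(s))$ and $h(\tilde Y_\alpha\mid B_{\alpha_2}(s'))$ have expectation $o(1)$. By Lemma 2.2(b), $A_{\alpha_1}(s)$ and $B_{\alpha_2}(s')$ are nearly independent given $Y_\alpha(\theta)$. So (1) yields
$$\mathbb E\,h(\tilde Y_\alpha\mid Y_\alpha(\theta))=o(1).$$

Let $(\sigma,P)$ be any of $(s,A_{\alpha_1})$, $(s',B_{\alpha_2})$ and $(t,C_{\alpha_1+\alpha_2})$. Then $Y_\alpha(\theta)\lesssim P$, and $P$ is a function of $(\sigma,y)$. Since $y$ is independent of $(\theta,\tilde\theta)$,
$$H(\tilde Y_\alpha\mid P,\sigma,\tilde\theta)=\mathbb E\,h(\tilde Y_\alpha\mid P)=o(1).$$
If the index of $P$ is non-zero, the tests (T2) give $H(P\mid\sigma,u)=o(1)$, and hence
$$H(\tilde Y_\alpha\mid\sigma,u,\tilde\theta)=o(1).\tag{8}$$

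For $\alpha\ne0$, at least two of $\alpha_1,\alpha_2,\alpha_1+\alpha_2$ are non-zero. So (8) holds for two different choices $\sigma_1,\sigma_2$ among $s,s',t$. These determine $\theta$, which has entropy $2-o(1)$, so $I(\sigma_1;\sigma_2)=o(1)$. Because $u$ is a basis,
$$I(\theta;u)=H(u)-r^2\le r^2\epsilon.$$
It follows that $I(\sigma_1;\sigma_2\mid u,\tilde\theta)\le I(\sigma_1;\sigma_2)+I(\theta;u)=o(1)$. Now (1) and (8) give $H(\tilde Y_\alpha\mid u,\tilde\theta)=o(1)$ for every $\alpha\ne0$.

The test (T3) gives $H(e\mid u)=o(1)$. The link $e$ depends only on $y$, so the last basis, evaluated at $\tilde\theta$, shows that $y$ is a function of $\tilde\theta$, $e$ and $(\tilde Y_\alpha:\alpha\ne0)$. Therefore $H(y\mid u)=H(y\mid u,\tilde\theta)=o(1)$, and
$$I(s;u,y)\le I(\theta;u)+H(y\mid u)=o(1).\qquad∎$$

**Proof of Lemma 2.4.** Let $P=(P_j)_{j\in\mathbf Z_r}$ be one of the tuples $A(s)$, $B(s')$, $C(t)$. Each of these determines $y$. Let $X$ be a function of $y$.

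- Say that $X$ *separates* $P$ if the $P_j$ are nearly independent given $X$, that is, $\sum_jh(P_j\mid X)=h(y\mid X)+o(1)$.
- Say that $X$ is *aligned with* $P$ if $X\approx(X_j)_j$ for some functions $X_j\lesssim P_j$.

A constant separates $P$, by Lemma 2.2(b). We need two further facts.

*(i) If $X$ separates $P$ and $X'$ is aligned with $P$, then $(X,X')$ separates $P$.* Indeed, up to $o(1)$,
$$h(y\mid X,X')=h(y\mid X)-h(X'\mid X)\ge\sum_j\big[h(P_j\mid X)-h(X'_j\mid X)\big]=\sum_jh(P_j\mid X,X'_j)\ge\sum_jh(P_j\mid X,X').$$
The reverse inequality between the two ends always holds.

*(ii) Let $t=t(s,s')$. If $X$ separates $B(s')$ and $C(t)$, then it separates $A(s)$. The same holds with $A$ and $B$ exchanged.* By (3), the variables $Y_\alpha$ with $\alpha_2=j$ are, up to $o(1)$, functions of different components of $C(t)$. So they are nearly independent given $X$. Hence, up to $o(1)$,
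$$h(y\mid X)=\sum_jh(B_j\mid X)=\sum_\alpha h(Y_\alpha\mid X)\ge\sum_jh(A_j\mid X).$$

Now let $X=(X_A,X_B)$, where $X_A$ is a tuple of variables $A_j(s)$ with $s\in D$, and $X_B$ is a tuple of variables $B_j(s')$ with $s'\in D'$. By (3), each member of $X_A$ is aligned with $C(t_0)$ and with every $B(s')$. By (i), $X_A$ separates all of these. Each $s\in D$ has a partner $s'$ with $t(s,s')=t_0$, so by (ii), $X_A$ separates $A(s)$. Each member of $X_B$ is aligned with $A(s)$, so by (i), $X$ separates $A(s)$. Symmetrically, $X$ separates $B(s')$ for every $s'\in D'$.

If $X$ separates $P$, then $h(P_j\mid X)=h(y\mid X,(P_i)_{i\ne j})+o(1)$. Thus
$$h(y\mid X)=\sum_jh\big(y\mid X,(P_i)_{i\ne j}\big)+o(1).$$
Apply this successively to $P^1,\dots,P^L$. Each conditioning variable that arises is again of the form $(X_A,X_B)$. We obtain
$$h(y\mid X)=\sum_\chi h(y\mid X,X_\chi)+o(1).$$

Take $X=(P^l_j:(l,j)\in J)$. If $(l,\chi_l)\in J$ for some $l$, then $(X,X_\chi)$ contains all of $P^l$, and the corresponding term is zero. Otherwise $X$ is part of $X_\chi$, and the term is $h(y\mid X_\chi)$. The case $J=\varnothing$ gives the normalization, and (4) follows. The event that certain entries of $\chi$ take prescribed values has the form in (4), so the last assertion of (a) follows too.

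For (b), suppose $j+j'\ne i+i'$, and consider the event
$$\chi(s)=j,\quad\chi'(s')=j',\quad\chi(\tilde s)=i,\quad\chi'(\tilde s')=i'.$$
In (4), this event corresponds to conditioning on all other components of the four tuples. By (3), the components from $A(s)$ and $B(s')$ determine, up to $o(1)$, every $Y_\alpha(s,s')$ with $\alpha\ne(j,j')$. Hence they determine every $C_l(t)$ with $l\ne j+j'$, up to $o(1)$. In the same way, those from $A(\tilde s)$ and $B(\tilde s')$ determine every $C_l(t)$ with $l\ne i+i'$. Together they determine $C(t)$, and hence $y$, up to $o(1)$. So the event has probability $o(1)$. ∎

**Proof of Lemma 2.5.** For a distribution $\nu$ on $D$, let $\mathcal E(\nu)=\Pr[\chi(s)=\chi(\tilde s)]$, where $s,\tilde s\sim\nu$ are independent and $\chi$ is the coloring of the list $A(s),A(\tilde s)$. For the $i$th solution, let $M_i(\beta)$ be the maximum of $\mathcal E(\nu)$ subject to $H(\nu)\ge1-\beta$. For each $\beta>0$, this is defined for all large $i$.

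Pass to a subsequence on which $M_i(1/j)$ converges for every positive integer $j$. These limits are non-increasing in $j$. Let $\kappa$ be their infimum. Choose $\beta_i\to0$ so slowly that $M_i(\beta_i)\to\kappa$, and let $\nu$ attain $M_i(\beta_i)$. Then $\nu$ is dense and $\mathcal E(\nu)\to\kappa$. Moreover, every dense sequence on $D$ has $\limsup\mathcal E\le\kappa$.

Let $s,\tilde s$ be as in the lemma, and let $\nu_{\tilde s}$ be the conditional distribution of $s$ given $\tilde s$. The non-negative quantity $1-H(\nu_{\tilde s})$ has expectation $o(1)$. By Markov's inequality it is $o(1)$ outside an event of probability $o(1)$. Therefore $\mathbb E\,\mathcal E(\nu_{\tilde s})\le\kappa+o(1)$.

Fix $L$. Given $\tilde s$, draw $s_1,\dots,s_L$ independently from $\nu_{\tilde s}$. Draw $s^*_1,\dots,s^*_L$ from $\nu$, independently of each other and of everything else. Color the list of all the corresponding tuples, including $A(\tilde s)$. With $\mathbf 1_j$ denoting the standard basis vectors of $\mathbf R^r$, put
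$$\Gamma=\frac1L\sum_{l=1}^L\big(\mathbf 1_{\chi(s_l)}-\mathbf 1_{\chi(s^*_l)}\big).$$
By Lemma 2.4(a),
$$\mathbb E\|\Gamma\|_2^2=\frac2L+\Big(1-\frac1L\Big)\big(\mathbb E\,\mathcal E(\nu_{\tilde s})+\mathcal E(\nu)\big)-2\mathcal E(\nu)+o(1)\le\frac2L+o(1),$$
and
$$\mathbb E\langle\Gamma,\mathbf 1_{\chi(\tilde s)}\rangle=\Pr[\chi(s)=\chi(\tilde s)]-\kappa+o(1).$$
By the Cauchy–Schwarz inequality, the last quantity has absolute value at most $\sqrt{2/L}+o(1)$. Since $L$ is arbitrary, the claim follows. Repeat the argument for $D'$. ∎

**Proof of Lemma 2.6.** Draw $(s_0,s'_0)\sim\nu\times\nu'$ and let $t=t(s_0,s'_0)$. Then $H(s_0\mid t)=H(s_0,s'_0)-H(t)=1-o(1)$. We construct $v_1,v_2,\dots$ inductively. Writing $W_K=(t,v_1,\dots,v_K)$, we maintain three properties:

- $H(s_0\mid W_K)=1-o(1)$;
- each $(s_a,t)$ has the distribution of $(s_0,t)$;
- $H(s_a\mid s_b,t)=1-o(1)$ for $a\ne b$.

Let $s_0^*$ be a conditionally independent copy of $s_0$ given $W_K$, and put $v_{K+1}=s_0^*-s_0$. Then
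$$H(s_0\mid W_{K+1})=H(s_0,s_0^*\mid W_K)-H(v_{K+1}\mid W_K)\ge2H(s_0\mid W_K)-1=1-o(1).$$
Each half of the new cube has the same joint distribution with $t$ as the old cube. If $a$ and $b$ lie in different halves, then $s_a$ and $s_b$ are conditionally independent given $W_K$. Hence $H(s_a\mid s_b,t)\ge H(s_0\mid W_K)=1-o(1)$. This completes the induction.

Let $s'_a$ be the unique value with $t(s_a,s'_a)=t$. Then $(s_a,s'_a)\sim\nu\times\nu'$. Given $t$, the variables $s_a$ and $s'_a$ determine each other, so $H(s'_a\mid s'_b,t)=1-o(1)$ as well. Each of these variables has entropy at most $1$, so the mutual informations are $o(1)$. ∎

**Proof of Lemma 2.7.** Let $Z=\{a:\chi(s_a)\ne0\}$, and let $q$ be the exponent of $G$. Let $\phi_a=(a^I)_{|I|\le d}$, viewed as a vector over $\mathbf Z_q$, and let $W$ be the span of $\{\phi_a:a\in Z\}$. The set $\bar Z=\{a:\phi_a\in W\}$ contains $Z$. It is a $(p,d)$-variety, being the zero set of $a\mapsto\phi_a+W$.

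Suppose $b\in\bar Z\setminus Z$, and write $\phi_b=\sum_{a\in Z}n_a\phi_a$. By Lemma 1.1(a), for every $y$,
$$A_0(s_b)=\sum_{a\in Z}n_aA_0(s_a).$$
The tuple $X_\chi$ contains $A_0(s_a)$ for all $a\in Z$. Since $\chi(s_b)=0$, it also contains $A_j(s_b)$ for all $j\ne0$. So $X_\chi$ determines $A(s_b)$ exactly, and hence determines $y$. This gives $\mu(\chi)=0$, a contradiction. Therefore $Z=\bar Z$. ∎

### A.3 Proofs of Lemmas in Section 5

**Proof of Lemma 5.1.** Over $\mathrm{GF}(q)$, let $M_{ij}=1-(|S_i\cap S_j|+1)^{q-1}$. This equals $1$ if $j=i$ or $j\in J_i$, and $0$ otherwise. Each column of $M$ is a polynomial of degree at most $q-1$ in the indicator vector of $S_i$. So $M$ has rank at most $\rho$.

Embed an alphabet of size $m\ge2$ in a vector space over $\mathrm{GF}(q)$ with at most $qm$ elements. The vector $Mx$ takes at most $(qm)^\rho\le m^R$ values, so it can be sent on $w$. Receiver $i$ recovers $x_i$ from $(Mx)_i$ and its other inputs. This proves solvability.

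Now take a solution of degree at most $d$ over a $p$-group $G$ with $p\ne q$. Define
$$\beta(x)=\binom{(x+1)/q-1}{q-1}.$$
This polynomial has degree $q-1$. It vanishes at $q-1,2q-1,\dots,(q-1)q-1$, and equals $1$ at $q^2-1$. For an integer $x$, the upper argument is a $p$-adic integer, so $\beta(x)$ has denominator prime to $p$. Thus $\beta(x)$ acts on $G$.

For a message tuple $x$ and $\xi\in\{0,1\}^{q^3}$, let $x(\xi)$ be the message tuple whose $j$th entry is $\beta(\sum_{l\in S_j}\xi_l)\,x_j$. By Möbius inversion,
$$x(\xi)=\sum_{|I|\le q-1}\xi^Iv_I$$
for some $v_I\in G^{kN}$ depending on $x$. Apply Lemma 1.1(a), with the Boolean quantities $\xi^I$ as the variables. It shows that $\xi\mapsto w(x(\xi))$ is a polynomial of degree at most $d(q-1)$. It is therefore determined by its values at the points of weight at most $d(q-1)$, and there are at most $\rho^d$ such points.

When $\xi$ is the indicator vector of $S_i$, the tuple $x(\xi)$ has $i$th entry $x_i$ and vanishes on $J_i$. So, through receiver $i$, the value $w(x(\xi))$ determines $x_i$. Consequently, at most $\rho^d$ values of $w$ determine all of $x$. This gives $|G|^{kN}\le|G|^{nR\rho^d}$. ∎
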